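# Necessary and sufficient LMI conditions for robust stability and stabilization of fractional-order interval systems with time-varying delay

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper characterizes the robust stability of linear Caputo systems of order $0<\alpha<1$ with constant interval uncertainty and a bounded time-varying delay, with or without an upper bound on its rate. We first show that convergence for each smooth delay and each constant initial function already forces uniform decay of order $t^{-\alpha}$, and we find the leading term. We then give a sequence of finite LMI tests, of exponentially growing size, such that the system is robustly stable if and only if one of them succeeds. Level $N$ determines the stability margin to within $O(N^{-\alpha})$. This also yields an exact condition for output feedback stabilization over any compact set of fixed-order controllers. Finally, the LMI criterion of Badri and Sojoodi is shown to be false as stated, and a corrected sufficient condition is proved for rate bounds below one.

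## 1. Introduction

Fractional-order models describe processes with long memory. In a feedback loop, such a model usually comes with a varying delay and with coefficients known only within intervals. Stability must then be guaranteed for the whole family.

Badri and Sojoodi [1] proposed sufficient linear matrix inequality (LMI) conditions for this problem. They carried an integer-order criterion over to fractional orders through a principle from [2], which had been questioned in [3]. The resulting condition does not involve the order, and Example 1 below shows that it accepts systems that are not asymptotically stable.

Order-dependent sufficient LMIs were later obtained by Jin and Lu [4] from the small gain theorem. Other sufficient conditions rest on fractional Halanay inequalities [5], and an LMI for state-dependent delays has recently been proposed in [6]. Exact criteria are available for special classes, such as positive systems [7] and purely delayed systems with constant delay [8]. For integer order and constant delay, the Legendre LMI hierarchy is known to be necessary [9]. We know of no necessary and sufficient test for general fractional systems with time-varying delay, even without uncertainty.

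Two features obstruct the usual converse arguments. A Caputo solution cannot be restarted from its last $\tau$ units of history, and stable solutions decay only algebraically. We overcome both, for constant uncertain matrices and $0<\alpha<1$, and obtain the following results.

- Convergence for each individual delay implies a uniform $t^{-\alpha}$ bound. The leading term does not depend on the delay (Theorem 1).
- Robust stability is equivalent to the success of a finite LMI test at some level. The level is bounded explicitly in terms of the stability margin (Theorem 2). These tests therefore cover every system covered by any valid sufficient condition, although their size grows exponentially.
- For rate bounds below one, the criterion of [1] becomes valid when the delay bound is replaced by an explicit order-dependent number (Theorem 3).
- A finite search finds a stabilizing fixed-order controller with nearly optimal margin in any compact set that contains a stabilizing one (Theorem 4).

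Section 2 states the problem and three lemmas. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

**Notations**: $|\cdot|$ is the maximum norm of a vector, or the induced matrix norm. We write $\|f\|_t=\sup_{s\le t}|f(s)|$ and $\|f\|=\sup|f|$, and $\operatorname{osc}_Jf$ is the diameter of $f(J)$. An *input* is a locally bounded Borel function on $\mathbb R$ that vanishes for $t<0$. Also, $\operatorname{Sym}(X)=X+X^*$, and $\bullet$ marks a symmetric block.

## 2. Preliminaries and problem formulation

Let $0<\alpha<1$, $\tau>0$ and $0\le\mu\le\infty$. Consider the Caputo system

$$D^\alpha x(t)=Ax(t)+Bx(t-d(t)),\quad t>0,\qquad x=\phi\ \text{ on }[-\tau,0],\tag{1}$$

where $x(t)\in\mathbb R^n$ and $\phi$ is continuous. Solutions are continuous solutions of the associated integral equation.

The constant pair $(A,B)$ belongs to a compact set $\Omega$, for instance $[\underline A,\overline A]\times[\underline B,\overline B]$. Put $S=A+B$, and fix $c\ge1$ with $|A+I|+|B|\le c$ on $\Omega$. The delay belongs to the set $\mathcal D$ of Borel functions on $[0,\infty)$ satisfying

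$$0\le d(t)\le\tau,\qquad d(t)-d(s)\le\mu(t-s)\quad(t>s).$$

For smooth delays, the second condition reads $\dot d\le\mu$, as in [1]. For $\mu=\infty$ it is void. We call (1) *robustly stable* if it is asymptotically stable for every $(A,B)\in\Omega$ and $d\in\mathcal D$.

Let $E(t)=E_\alpha(-t^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, and let $k=-\dot E$, extended by zero to $t\le0$. It is standard [10] that $k$ is positive and decreasing on $(0,\infty)$, has integral $1$ and Laplace transform $1/(1+s^\alpha)$, and that $t^\alpha E(t)\to1/\Gamma(1-\alpha)$.

The function $1-E$ is the fractional integral of order $\alpha$ of $E$, and $7/8<\Gamma(1+\alpha)<1$. Hence

$$t^\alpha E(t)\le1,\qquad \|k(\cdot-r)-k\|_{L^1}=2(1-E(r))\le\tfrac{16}7r^\alpha\quad(r\geq 0).\tag{2}$$

Define $Kg=k*g$ and

$$F_dx(t)=(A+I)x(t)+Bx(t-d(t))\quad(t\ge0),\qquad F_dx(t)=0\quad(t<0).$$

The subscript $d$ is often omitted. For $\lambda^\alpha=2c$, the operator $FK$ has norm at most $1/2$ on inputs, in each norm $\sup_{s\le t}e^{-\lambda s}|g(s)|$. So $R=(I-FK)^{-1}$ and $H=KR$ exist, and

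$$\|Hw\|_t\le\|Rw\|_t\le2e^{\lambda t}\|w\|_t,\qquad H=K+HFK.\tag{3}$$

Here $Hw$ is the response of (1), with $\phi=0$, to an additive forcing $w$. Let $\bar\phi$ equal $\phi$ on $[-\tau,0]$ and $E(t)\phi(0)$ for $t>0$. By variation of constants, the solution of (1) is

$$x=\bar\phi+Kg,\qquad g=Fx=RF\bar\phi.\tag{4}$$

The *stability margin* $\gamma(A,B)$ is the largest $\gamma\ge0$ such that

$$\gamma\|g\|_t\le\|g-F_dKg\|_t\quad\text{for all inputs }g,\ t\ge0,\ d\in\mathcal D.$$

It is the reciprocal of the worst-case peak gain from $w$ to $x+D^\alpha x$. It is $1$-Lipschitz for the distance $|A-A'|+|B-B'|$, so $\gamma_*=\min_\Omega\gamma$ exists.

**Lemma 1**: Let $\chi(t)=\max(t,0)^\alpha$, and let $g$ be Borel and bounded on $(-\infty,t]$. Then

$$|\chi Kg-K(\chi g)|(t)\le\|g\|_t,\qquad|\chi FKg-FK(\chi g)|(t)\le c(1+\tau^\alpha)\|g\|_t.$$

**Proof**: The Laplace transform gives $\chi-K\chi=\Gamma(1+\alpha)(1-E)\le1$ on $[0,\infty)$. For $r\ge0$,

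$$\chi(t)Kg(t-r)-K(\chi g)(t-r)=\int_0^\infty k(s)\,[\chi(t)-\chi(t-r-s)]\,g(t-r-s)\,ds.$$

The weight multiplying $g$ is nonnegative, with mass $\chi(t)-K\chi(t-r)\le r^\alpha+1$. Take $r=0$ and $r=d(t)$. ∎

For a step $h>0$, put $\kappa_l=E((l-1)h)-E(lh)$ for $l\ge1$, and $\kappa_l=0$ for $l\le0$.

**Lemma 2**: Let $u$ be an input with mean $u_j$ on $[jh,(j+1)h)$. If $i\in\mathbb Z$, $\nu\ge1$ and $|t-ih|\le\nu h$, then

$$\Big|Ku(t)-\sum_{j\ge0}\kappa_{i-j}u_j\Big|\le6(\nu h)^\alpha\|u\|_{\max(t,ih)}.$$

**Proof**: The sum equals $(\bar k*u)(ih)$, where $\bar k$ is the cellwise mean of $k$. By monotonicity, $\|k-\bar k\|_{L^1}\le2\kappa_1+hk(h)\le3\kappa_1\le\frac{24}7h^\alpha$. By (2), moving from $ih$ to $t$ costs at most $\frac{16}7(\nu h)^\alpha$. ∎

To measure the memory of a solution we use a coarse variation. Put $J_i=[i\tau,(i+1)\tau]$ and $V(w)=\sum_{i\in\mathbb Z}\operatorname{osc}_{J_i}w$. For inputs $w$ and scalar $f\in L^1(0,\infty)$,

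$$\|w\|\le V(w),\qquad V(f*w)\le2\|f\|_{L^1}V(w),\qquad V(Fw)\le2cV(w).\tag{5}$$

Indeed, any translate of $J_i$ lies in two adjacent intervals, and $t-d(t)\in J_{i-1}\cup J_i$ for $t\in J_i$.

Fix $(A,B)$. Let $\mathcal X$ be the set of solutions with $d\in\mathcal D$ and constant initial function of norm at most $1$. By (2)–(4), $\mathcal X$ is bounded and equicontinuous on compact intervals. For $i\ge0$, define the pseudometric

$$\rho_i(d,d')=\sup_{x\in\mathcal X}V\big(K[1_{[i\tau,(i+1)\tau)}(F_d-F_{d'})x]\big).$$

**Lemma 3**: Every sequence in $\mathcal D$ has a subsequence $(d_j)$ with the following property. For each $\epsilon>0$ there is a $C^\infty$ delay $d\in\mathcal D$ such that $\sum_{i\ge0}\limsup_j\rho_i(d,d_j)\le\epsilon$.

**Proof**: We first claim that $\rho_i(d_j,d'_j)\to0$ whenever

$$\int_{J_i}[f(t,d_j(t))-f(t,d_j'(t))]\,dt\to0\quad\text{for all continuous }f.\tag{6}$$

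Take any $x_j\in\mathcal X$. Passing to a subsequence, assume that $x_j$ converges locally uniformly. The functions $e_j=1_{[i\tau,(i+1)\tau)}(F_{d_j}-F_{d'_j})x_j$ are uniformly bounded, and by (6) they tend to zero weak-* in $L^\infty$. Thus $Ke_j\to0$ pointwise, and locally uniformly by (2). The total variation of $Ke_j$ on $[(i+1)\tau+r,\infty)$ is at most $\tau k(r)\|e_j\|$. Hence $V(Ke_j)\to0$, which proves the claim. Note that (6) holds if $d_j-d_j'\to0$ in $L^1(J_i)$.

Next we find $d_\infty\in\mathcal D$ with $\limsup_j\rho_i(d_\infty,d_j)\le\epsilon2^{-i-2}$ for all $i$.

- If $\mu<\infty$, apply Helly's theorem to the nondecreasing functions $\mu t-d_j(t)$, and let $d_\infty$ be the pointwise limit of a subsequence of $(d_j)$.
- If $\mu=\infty$, choose a subsequence along which $\int_{J_i}f(t,d_j(t))\,dt$ converges for all $i$ and all continuous $f$. This is possible by weak compactness of measures. By the claim, the subsequence is Cauchy for every $\rho_i$. Put $d_\infty=d_{j(i)}$ on $[i\tau,(i+1)\tau)$, with $j(i)$ large.

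By the claim, it remains to approximate $d_\infty$ by a smooth $d\in\mathcal D$ with arbitrarily prescribed positive errors in the spaces $L^1(J_i)$. For $\mu=\infty$, use smooth $[0,\tau]$-valued functions supported inside each $J_i$.

For $\mu<\infty$, put $f(t)=\mu t-d_\infty(t)$. Take a smooth probability density $\psi$ supported in $(0,1)$, and a smooth $\sigma$ with $0<\sigma\le\tau$ and $-1\le\dot\sigma\le0$. Define

$$\tilde d(t)=\mu t-\int\psi(r)f(t+\sigma(t)r)\,dr,\qquad d(t)=\int\psi(r)\max\{\tilde d(t),\sigma(t)r\}\,dr.$$

Both functions are smooth. Since $f$ is nondecreasing, $\tilde d\le d_\infty$ and $\dot{\tilde d}\le\mu$, so $d\in\mathcal D$. On $J_i$ we have

$$|d-d_\infty|(t)\le f(t+\sigma(i\tau))-f(t)+\sigma(i\tau).$$

It therefore suffices to take each $\sigma(i\tau)$ small enough. ∎

## 3. Main results

### 3.1. *Robust stability*

We first characterize robust stability through the margin, and then compute the margin by LMIs.

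**Theorem 1**: For $0<\alpha<1$, $\tau>0$, $0\le\mu\le\infty$ and compact $\Omega$, the following are equivalent.

(a) $x(t)\to0$ for each $(A,B)\in\Omega$, each $C^\infty$ delay in $\mathcal D$ and each constant $\phi$.

(b) $\gamma_*>0$.

(c) There is $C_0$ such that $|x(t)|\le C_0\|\phi\|/(1+t^\alpha)$ for all $t\ge0$, $(A,B)\in\Omega$, $d\in\mathcal D$ and $\phi$.

(d) System (1) is robustly stable.

In this case one may take $C_0=(2+\tau^\alpha)(1+c/\gamma_*)^2$, and every solution satisfies

$$\lim_{t\to\infty}t^\alpha x(t)=-\frac{(A+B)^{-1}\phi(0)}{\Gamma(1-\alpha)}.\tag{7}$$

**Proof**: Clearly (c)⇒(d)⇒(a). Steps 1–3 prove (a)⇒(b). Step 2 follows the idea of Fenichel's uniformity lemma [11], and Step 1 supplies a substitute for the missing semigroup property.

Assume (a) and fix $(A,B)\in\Omega$. It suffices to prove $\gamma(A,B)>0$. The matrix $S$ is invertible, since otherwise (1) has a nonzero constant solution. Let $\Phi_d$ be the matrix solution with initial function $I$, and put

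$$m(t)=\sup_{d\in\mathcal D}|\Phi_d(t)|,\qquad\bar m(t)=\max_{[0,t]}m,\qquad q(t)=\sup\{\|H_dw\|_t:d\in\mathcal D,\ V(w)\le1\}.$$

The function $m$ is continuous, $\bar m\ge1$, and $q$ is finite by (3).

*Step 1: constant initial functions control all inputs of finite coarse variation.* By (3) and (5), every input $e$ satisfies

$$\|He\|_t\le(1+2cq(t))\,V(Ke).\tag{8}$$

The response to the step $1_{[r,\infty)}\xi$ is $(\Phi_{d(r+\cdot)}(t-r)-I)S^{-1}\xi$ for $t\ge r\geq 0$. The Neumann series shows that $H$ is an integral operator. By Fubini's theorem, a locally Lipschitz input $v$ therefore has the response

$$Hv(t)=\int_0^t\Phi_{d(r+\cdot)}(t-r)S^{-1}\dot v(r)\,dr-S^{-1}v(t).$$

For $0<\epsilon\le\tau$, let $w_\epsilon(t)$ be the mean of $w$ on $[t-\epsilon,t]$. By (2) and (5), $V(K(w-w_\epsilon))\le5\epsilon^\alpha V(w)$. Apply the last formula to $w_\epsilon$, and (8) to $w-w_\epsilon$:

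$$|Hw(t)|\le|S^{-1}|\Big(\frac1\epsilon\int_0^tm(t-r)|w(r)-w(r-\epsilon)|\,dr+|w_\epsilon(t)|\Big)+5\epsilon^\alpha(1+2cq(t))V(w).\tag{9}$$

Since $\int|w(r)-w(r-\epsilon)|\,dr\le2\tau V(w)$, this gives

$$q\le|S^{-1}|(2\tau/\epsilon+1)\bar m+5\epsilon^\alpha(1+2cq).$$

Choosing $20c\epsilon^\alpha\le1$, we obtain a constant $C_1$ with

$$1+2cq(t)\le C_1\bar m(t)\quad\text{for all }t\geq 0.\tag{10}$$

*Step 2: $m(t)\to0$.* Suppose not. Then there are $p>0$, times $t_j\to\infty$, delays $d_j$ and a sign vector $\xi$ such that $x_j=\Phi_{d_j}\xi$ satisfies

$$|x_j(t_j)|\ge p\,\bar m(t_j).$$

This is immediate if $m$ is bounded. Otherwise, choose times at which $m=\bar m$. There are finitely many sign vectors, so $\xi$ can be fixed along a subsequence.

Apply Lemma 3 with $\epsilon=p/(2C_1)$ to obtain a smooth delay $d$. By (a), both $x=\Phi_d\xi$ and $g=F_dx$ tend to zero. Let $s$ be a positive multiple of $\tau$, let $\phi\equiv\xi$, and put

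$$y=\bar\phi+K(1_{[0,s)}g),\qquad\vartheta(s)=\operatorname{osc}_{[s-\tau,s]}x+E(s)+K|g|(s).$$

Then $y=x$ on $[-\tau,s]$, $y(t)\to0$ as $t\to\infty$, and $\vartheta(s)\to0$ as $s\to\infty$. Since $E$ and $k$ decrease, the total variation of $y$ on $[s,\infty)$ is at most $E(s)+K|g|(s)$. Consequently,

$$\sup_{t\ge s-\tau}|y(t)|\le\vartheta(s),\qquad V(1_{[s,\infty)}F_{d_j}y)\le3c\,\vartheta(s).$$

Subtracting the definition of $y$ from equation (4) for $x_j$ gives

$$x_j-y=H_{d_j}\big[1_{[0,s)}(F_{d_j}-F_d)x\big]+H_{d_j}\big[1_{[s,\infty)}F_{d_j}y\big].$$

Estimate the first term by (8) and the second by the definition of $q$. Using (10) and dividing by $\bar m(t_j)$, we get

$$p\le C_1\sum_{0\le i<s/\tau}\rho_i(d,d_j)+(1+2C_1)\vartheta(s).$$

Letting $j\to\infty$ and then $s\to\infty$ yields $p\le p/2$, a contradiction. Thus $m\to0$, and $q$ is bounded by (10).

*Step 3: the margin is positive.* Let $g$ be an input and $w=g-FKg$. Take $t_0\ge T$, where $T$ will be chosen below, and put $a=\|g\|_{t_0}$. Translate time so that $t_0$ becomes $T$. The translated delay, restricted to $[0,\infty)$, is in $\mathcal D$. With $y=K(1_{(-\infty,0)}g)$ and $v=Fy$,

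$$Kg(T)=y(T)+Hv(T)+H(1_{[0,\infty)}w)(T).$$

We have $\|y\|\le a$, $|y(t)|\le aE(t)$ for $t\ge0$, and $\operatorname{osc}_{J_i}y\le a\operatorname{osc}_{J_i}E$ for $i\ge0$. Hence $|v(t)|\le acE(t-\tau)$ for $t\ge\tau$. Also $\operatorname{osc}_{J_i}v\le a\,o_i$, for a summable sequence $(o_i)$ depending only on $\alpha,\tau,c$.

Apply (9) to $v$ at time $T$. First choose $\epsilon$ so that the last term is at most $a/(4c)$ for all $T$. The other terms, and $|y(T)|$, are bounded by $a$ times a quantity independent of $g,d,t_0$. That quantity tends to zero as $T\to\infty$, by $m\to0$ and dominated convergence. For one fixed $T$ we therefore have, in the original time,

$$|Kg(t_0)|\le\frac{\|g\|_{t_0}}{2c}+2e^{\lambda T}\|w\|_{t_0}.$$

By (3), this also holds for $t_0<T$. Substitution in $g=FKg+w$ gives $\|g\|_t\le(2+4ce^{\lambda T})\|w\|_t$, which proves (b).

*Step 4: (b)⇒(c).* Put $G=c/\gamma_*$ and $b=1+\tau^\alpha$. For a bounded input $e$, Lemma 1 gives

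$$\gamma_*\|\chi Re\|\le\|\chi e\|+cb\|Re\|.\tag{11}$$

Let $\|\phi\|\le1$ and $e=F\bar\phi$. Then $\|e\|\le c$, and $\|\chi e\|\le cb$ by (2). So $g=Re$ satisfies $\|g\|\le G$ and $\|\chi g\|\le bG(1+G)$. By (4) and Lemma 1,

$$|x(t)|\le1+G,\qquad t^\alpha|x(t)|\le1+G+bG(1+G).$$

Adding these proves (c) with the stated constant.

*Step 5: the limit.* We claim that $Re\to-S^{-1}e_\infty$ whenever an input $e$ tends to $e_\infty$. For compactly supported $e$, this follows from (11). For $e_\infty=0$, it follows by uniform approximation, since $R$ is bounded. In general, subtract $(I-FK)u$ with $u=-1_{[0,\infty)}S^{-1}e_\infty$, noting that $(I-FK)u\to e_\infty$.

For a solution (4), put $z=\chi x-K(\chi g)$. For $t\geq 0$,

$$z(t)=t^\alpha E(t)\phi(0)+\int_0^tk(t-s)(t^\alpha-s^\alpha)g(s)\,ds.$$

The weight in the integral has mass at most $1$. It tends to zero uniformly for bounded $s$, because $tk(t)\le1$. Since $g\to0$, we obtain $z\to z_\infty=\phi(0)/\Gamma(1-\alpha)$.

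Since $x\to0$, we also have $\chi g=F(\chi x)+o(1)=FK(\chi g)+Fz+o(1)$. The claim gives $\chi g\to-S^{-1}(I+S)z_\infty$. Hence $\chi x=K(\chi g)+z\to-S^{-1}z_\infty$, which is (7). ∎

We now construct the tests. For an integer $N\ge1$, put $h=1/N$ and $M=N^2$. A *pattern* is an integer sequence $\delta=(\delta_0,\dots,\delta_M)$ with

$$0\le\delta_i\le\tau N,\qquad\delta_j-\delta_i\le\mu(j-i+1)+1\quad(i<j).$$

Let $L_\delta(A,B)$ be the block lower triangular matrix with identity diagonal blocks and

$$(L_\delta)_{ij}=-\kappa_{i-j}(A+I)-\kappa_{i-\delta_i-j}B,\qquad0\le j<i\le M.$$

Let $\mathbf e_1,\dots,\mathbf e_n\in\mathbb R^{n(M+1)}$ be the coordinate vectors of the last block. Choose a finite $\Omega_N\subset\Omega$ such that every point of $\Omega$ is within distance $N^{-\alpha}$ of $\Omega_N$. For interval matrices, a regular grid will do. Finally, set

$$\varepsilon_N=c(8+\tau^\alpha)N^{-\alpha},\qquad\varepsilon_N'=6c\,\nu^\alpha N^{-\alpha},$$

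where $\nu=2\mu+2$ if $\mu<\infty$, and $\nu=1$ if $\mu=\infty$.

**Theorem 2**: In the setting of Theorem 1, let $\beta_N$ be the largest $\beta$ such that, for each $(A,B)\in\Omega_N$, each pattern $\delta$ and each $r\le n$, some diagonal matrix $\Lambda\ge0$ satisfies

$$\begin{bmatrix}L_\delta^T\Lambda L_\delta&\beta\mathbf e_r\\ \bullet&1\end{bmatrix}\ge0,\qquad\operatorname{tr}\Lambda\le1.\tag{12}$$

Then

$$\beta_N-\varepsilon_N\le\gamma_*\le\beta_N+\varepsilon_N'.\tag{13}$$

In particular, system (1) is robustly stable if and only if, for some $N$, the LMIs (12) are feasible with $\beta>\varepsilon_N$. Every $N$ with $\varepsilon_N+\varepsilon_N'<\gamma_*$ then works.

**Proof**: The matrix inequality says $\Lambda\ge\beta^2zz^T$, where $z=L_\delta^{-T}\mathbf e_r$. Testing it on the sign vector of $z$ gives $|\beta|\sum_l|z_l|\le1$. Conversely, this bound makes $\Lambda=\operatorname{diag}(|z_l|)/\sum_l|z_l|$ feasible, by the Cauchy–Schwarz inequality. Thus $\beta_N$ is the largest number such that

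$$\beta_N|u_M|\le|L_\delta(A,B)\mathbf u|\tag{14}$$

for all $\mathbf u=(u_0,\dots,u_M)$, all patterns and all $(A,B)\in\Omega_N$.

*Lower bound.* We localize with a cutoff, as is done for lower norms of band operators [12]. Fix $(A,B)\in\Omega_N$, $d\in\mathcal D$, an input $g$ and $t_0\ge0$. Put $a=\|g\|_{t_0}$ and $b=\|g-FKg\|_{t_0}$. Extend $d$ to the left by $d(0)$, and translate time so that $t_0$ becomes $N$.

The input $u=N^{-\alpha}\chi g$ satisfies $\|u\|_N\le a$ and $u(N)=g(N)$. For $t\in[ih,(i+1)h)\cap[0,N]$, Lemmas 1 and 2 give

$$\Big|u(t)-\sum_j\big[\kappa_{i-j}(A+I)+\kappa_{i-\lfloor d(t)/h\rfloor-j}B\big]u_j\Big|\le b+c(7+\tau^\alpha)N^{-\alpha}a=:b'.\tag{15}$$

Here $u_j$ is the cell mean for $j<M$, and we set $u_M=u(N)$.

For $i<M$, choose independent random times $s_i$, uniform on $[ih,(i+1)h)$, and put $s_M=N$. Every realization of $\delta_i=\lfloor d(s_i)/h\rfloor$ is a pattern. Averaging (15) shows that $\mathbf w=(\mathbb EL_\delta)\mathbf u$ satisfies $|\mathbf w|\le b'$.

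Each product in the finite expansion $L_\delta^{-1}=\sum_l(I-L_\delta)^l$ contains at most one factor from each block row. The block rows are independent, so

$$(\mathbb EL_\delta)^{-1}=\mathbb E(L_\delta^{-1}).$$

Thus $\mathbf u=\mathbb E(L_\delta^{-1}\mathbf w)$, and (14) gives $\beta_N|u_M|\le b'$. Returning to the original time and taking the supremum over $t_0\le t$, we obtain

$$\gamma(A,B)\ge\beta_N-c(7+\tau^\alpha)N^{-\alpha}.$$

Passing from $\Omega_N$ to $\Omega$ costs at most $N^{-\alpha}\le cN^{-\alpha}$.

*Upper bound.* Given a pattern, put $\tilde d=h\delta_i$ on $[ih,(i+1)h)$ and keep the last value thereafter. If $\mu=\infty$, take $d=\tilde d$. Otherwise take

$$d(t)=\inf_{0\le s\le t}\{\tilde d(s)+\mu(t-s)\}.$$

Then $d\in\mathcal D$, and the pattern inequalities give $0\le\tilde d-d\le(\nu-1)h$ on $[0,N]$. Given $\mathbf u$, let $u$ be the step input with value $u_i$ on the $i$-th cell. Lemma 2 yields

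$$\gamma_*|\mathbf u|\le\|u-F_dKu\|_N\le|L_\delta\mathbf u|+\varepsilon_N'|\mathbf u|.$$

By (14), $\beta_N\ge\gamma_*-\varepsilon_N'$. The remaining assertions follow from (13) and Theorem 1. ∎

**Remark 1**: Each LMI in (12) can be decided by one triangular solve, but the number of patterns can be exponential in $N^2$. Moreover, failure at a given level bounds the margin from above and does not prove instability. The next condition is only sufficient, but it is small enough for routine use.

Let $\mu<1$ and

$$\theta=\tau^\alpha\big(1+(1-\mu)^{-1/2}\big)^{1-\alpha}.$$

Define the symmetric matrix $\Psi(A,B)$ by its quadratic form in $\zeta=(x,y,v)\in\mathbb R^{3n}$:

$$\begin{aligned}\zeta^T\Psi\zeta={}&2x^TPv+\big[x^TQx-(1-\mu)y^TQy\big]+\big[\theta v^TZv-\theta^{-1}(x-y)^TZ(x-y)\big]\\&+2\zeta^TY(v-Ax-By).\end{aligned}\tag{16}$$

**Theorem 3**: Let $0\le\mu<1$. Suppose that for each $(A,B)\in\Omega$ there are real matrices $P$, $Y$, $Q=Q^T\ge0$ and $Z=Z^T>0$ with

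$$\operatorname{Sym}(e^{\mathrm i\alpha\pi/2}P)>0,\qquad\Psi(A,B)<0.$$

Then (1) is robustly stable, and all conclusions of Theorem 1 hold.

**Proof**: We verify (a) by the homotopy method for integral quadratic constraints [13]. Fix $(A,B)$ and a smooth $d$, extended to the left by $d(0)$. Put $\Delta x=x-x(\cdot-d)$. A change of variable and the estimate $|\Delta x(t)|\le\int_{t-\tau}^t|\dot x|$, applied componentwise, give the familiar bounds [14]

$$\|x(\cdot-d)\|_{L^2}\le(1-\mu)^{-1/2}\|x\|_{L^2},\qquad\|\Delta x\|_{L^2}\le\tau\|\dot x\|_{L^2}.$$

Let $|\partial|$ be the Fourier multiplier $|\omega|$. On functions whose transform has compact support away from $0$, the operator $\Delta|\partial|^{-z}$ has norm at most $1+(1-\mu)^{-1/2}$ for $\operatorname{Re}z=0$, and at most $\tau$ for $\operatorname{Re}z=1$. The three-lines theorem and density give

$$\|\Delta x\|_{L^2}\le\theta\,\big\||\partial|^\alpha x\big\|_{L^2}\quad\text{whenever }x,\ |\partial|^\alpha x\in L^2.\tag{17}$$

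For $g\in L^2(0,\infty)$ and $\sigma\in[0,1]$, put

$$x=Kg,\qquad v=g-x,\qquad y=x-\sigma\Delta x,\qquad\mathcal L_\sigma g=v-Ax-By.$$

Then $\hat v=(\mathrm i\omega)^\alpha\hat x$. The first term of (16) has nonnegative integral, by Parseval's identity and the condition on $P$. So do the two brackets, by the bounds above applied to $Q^{1/2}x$ and $Z^{1/2}x$. Thus $\Psi<0$ gives $\|g\|_{L^2}\le C_2\|\mathcal L_\sigma g\|_{L^2}$, with $C_2$ independent of $\sigma$.

Taking $\zeta=(x,x,Sx)$ in (16) shows $\operatorname{Sym}(PS)<0$. If $S\xi=\ell\xi$ with $\xi\ne0$, then $\operatorname{Re}(\ell\,\xi^*P\xi)<0$, while $\operatorname{Re}(e^{\pm\mathrm i\alpha\pi/2}\xi^*P\xi)>0$. So $S$ has no eigenvalue in the closed sector $|\arg\ell|\le\alpha\pi/2$, including its vertex.

It follows that the transfer function $(s^\alpha I-S)/(1+s^\alpha)$ of $\mathcal L_0$ has a bounded analytic inverse in the right half-plane. Hence $\mathcal L_0$ is invertible on $L^2(0,\infty)$. By the method of continuity, so is $\mathcal L_1=I-FK$.

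The eigenvalue condition also makes $t^{\alpha-1}E_{\alpha,\alpha}(St^\alpha)$ integrable [15, Theorem 3]. Therefore the delay-free solution $\bar x=E_\alpha(St^\alpha)\xi$, extended by $\xi$ to $t<0$, has an integrable derivative. So $w=-B\Delta\bar x$ is a bounded input that lies in $L^2$ and tends to zero.

The solution of (1) with $\phi\equiv\xi$ is $\bar x+Kg$, where $g=Rw$. We have $g=\mathcal L_1^{-1}w\in L^2$, since $FK$ is a contraction in $L^2$ with a sufficiently strong exponential weight. Split $k=k_1+k_2$, where $k_1=1_{[0,r]}k$, $c\|k_1\|_{L^1}\le1/2$ and $k_2\in L^2$. Since $k_2*g$ is bounded and tends to zero,

$$|g(t)|\le\tfrac12\sup_{[t-\tau-r,\,t]}|g|+o(1),$$

with a bounded remainder. Hence $g$ is bounded and tends to zero, which proves (a). ∎

**Remark 2**: For interval matrices, write $[A\ \ B\ \ 0]=[A_0\ \ B_0\ \ 0]+U\Xi W$ as in [1, 16], where $\Xi$ is diagonal with entries in $[-1,1]$. By Young's inequality, $\Psi<0$ on all of $\Omega$ follows from the single LMI

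$$\begin{bmatrix}\Psi(A_0,B_0)+\eta W^TW&YU\\ \bullet&-\eta I\end{bmatrix}<0.$$

With $P=P^T$ and $\tau$ in place of $\theta$, this is the condition derived in [1, Theorem 1] after its free matrices $N_i$ are eliminated. Replacing $\tau$ by $\theta$ therefore repairs that theorem. The use of a nonsymmetric $P$ comes from the delay-free theory [16].

### 3.2. *Robust stabilization*

Consider the plant $D^\alpha x=Ax+Bu(t-d(t))$, $y=Cx$, with constant interval matrices $A$ and $B$. We seek a controller $\Theta=(A_C,B_C,C_C,D_C)$ of prescribed order $n_c\ge0$:

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy.$$

The closed loop has the form (1), with the pair

$$A_{cl}=\begin{bmatrix}A&0\\B_CC&A_C\end{bmatrix},\qquad B_{cl}=\begin{bmatrix}BD_CC&BC_C\\0&0\end{bmatrix}.$$

Let $\mathcal K$ be a compact set of controllers, which may encode gain or structure constraints. Choose $c$ valid for all resulting closed loops, and write $\gamma_*(\Theta)$ and $\beta_N(\Theta)$ for the closed-loop quantities. By compactness, there is a finite $\mathcal K_N\subset\mathcal K$ such that any $\Theta\in\mathcal K$ can be replaced by a member of $\mathcal K_N$ while moving every closed-loop pair by at most $N^{-\alpha}$.

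**Theorem 4**: Let $0<\alpha<1$, $\tau>0$ and $0\le\mu\le\infty$, and let $\Theta_N$ maximize $\beta_N$ over $\mathcal K_N$. The set $\mathcal K$ contains a robustly stabilizing controller if and only if $\beta_N(\Theta_N)>\varepsilon_N$ for some $N$. Any such $\Theta_N$ is robustly stabilizing. Moreover, for every $N$,

$$\gamma_*(\Theta_N)\ge\beta_N(\Theta_N)-\varepsilon_N\ge\max_{\Theta\in\mathcal K}\gamma_*(\Theta)-\varepsilon_N-\varepsilon_N'-N^{-\alpha}.\tag{18}$$

**Proof**: The margin is continuous in $\Theta$, so the maximum is attained. By the Lipschitz property, some $\Theta'\in\mathcal K_N$ has margin within $N^{-\alpha}$ of it. Apply the upper bound in (13) to $\Theta'$ and the lower bound to $\Theta_N$. This gives (18), and the other statements follow from Theorem 1. ∎

This design is a finite search with LMI tests. It is not a single convex program.

## 4. Numerical examples

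The following scalar examples can be checked by hand.

### 4.1. Example 1 (failure of the order-independent criterion)

Take $A=0$, $B=-5$, $\tau=0.1$ and any $0\le\mu<1$, without uncertainty. In the notation of [1, Theorem 1], choose

$$P=0.2,\quad Q=0,\quad Z=0.1,\quad(N_1,N_2,N_3)=(-1,1,0),\quad(T_1,T_2,T_3)=(-0.2,\,0.05,\,-0.01).$$

The uncertainty blocks vanish, and the Schur complement of $-\tau Z$ in the remaining matrix is $-\operatorname{diag}(1,0.5,0.01)$. That theorem thus asserts stability for all orders.

Now take $\alpha=1/2$ and $d\equiv3\pi/100<\tau$. The solution with $\phi\equiv1$ has Laplace transform

$$X(s)=\frac1s-\frac5{s\,(s^{1/2}+5e^{-sd})},$$

which has a pole at $s=25\mathrm i$. Convergence of $x$ to zero would imply $\sigma X(\sigma+25\mathrm i)\to0$ as $\sigma\downarrow0$. Hence $x$ does not tend to zero.

### 4.2. Example 2 (a larger certified delay)

Take $A=0$, $B=-b$ with $b\in[0.01,0.02]$, $\alpha=1/2$ and $\mu=3/4$. Then $\theta=\sqrt{3\tau}$. With $P=1/b$, $Q=0$ and $Z=\theta$, the form (16) restricted to $v=-by$ is

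$$-x^2-(1-b^2\theta^2)y^2.$$

Finsler's lemma supplies $Y$ when $b\theta<1$, so Theorem 3 certifies $\tau=833$.

The LMI of [1] implies stability of $\dot x=-0.02\,x(t-d)$ for all constant $d\le\tau$. It is therefore infeasible for $\tau\ge25\pi\approx78.5$.

### 4.3. Example 3 (sharpness of the error order)

Take $A=B=0$, so that $\gamma_*=0$. The increasing function $u(t)=1+t^\alpha/\Gamma(1+\alpha)$, $t\ge0$, solves $u-Ku=1$. Its samples $u_i=u(ih)$ therefore satisfy $L_\delta\mathbf u\ge1$ entrywise. Since $L_\delta^{-1}$ has nonnegative entries,

$$\beta_N\ge\frac1{1+N^\alpha/\Gamma(1+\alpha)}.$$

Thus $\varepsilon_N$ cannot be replaced by $o(N^{-\alpha})$ in Theorem 2.

## 5. Conclusion

For Caputo systems of order $0<\alpha<1$ with constant interval uncertainty and bounded time-varying delay, robust stability is equivalent to a positive margin. It always comes with uniform $t^{-\alpha}$ decay and a leading term independent of the delay. Finite LMI tests approximate the margin with explicit two-sided errors. This gives necessary and sufficient conditions for stability, and for fixed-order stabilization over compact controller sets. The exact tests are large, and reducing their size remains open. For rate bounds below one, the corrected small LMI provides an inexpensive sufficient test.
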